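# Covering Problems with Unequal Costs: Doubly Exponential Growth and Nontermination in Lawler's Method

Claude

*Autonomous unpublished manuscript*

## Table of Contents

1. Introduction
2. Definitions and Elementary Results
3. Size of the Matrices: Every Choice of Reducing Vectors
4. Number of Iterations: Integer Costs
5. Number of Iterations: Real Costs
6. Two Other Rules of Choice
7. The Refinement
8. Comparison with Other Work

## Abstract

Lawler's method solves a covering problem by repeatedly choosing a row of the constraint matrix and passing to a problem of smaller optimal cost. When costs are unequal, it introduces auxiliary variables. We show that these have two serious consequences.

First, there are problems with $n$ columns, three 1's in each row, four minimal covers and integer costs below $2^n$, on which every choice of rows leads to a matrix with $2^{2^{\Omega(n)}}$ rows. This remains true under Lawler's refinement, with the columns in their natural order.

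Second, without the refinement, the rule used by Lawler (choose a row with the fewest 1's) fails to terminate on a certain problem with positive real costs, although no tie ever arises. For the basic method, with auxiliary variables of zero cost omitted, we give another rule that always terminates.

## 1. Introduction

A matrix $A$ of 0's and 1's with $n$ columns, and a vector $c$ of positive costs, define the covering problem

$$\text{minimize } cy \quad\text{subject to}\quad Ay\ge(1,\dots,1),\qquad y\in\{0,1\}^n.$$

Lawler [1] derived a method of solution from the duality between rows and covers. Each iteration selects a row, called the *reducing vector*, and builds a new matrix. He bounded the number of iterations by the optimal cost, a bound that presupposes integer costs. He left the choice of reducing vectors to heuristics, and himself used rows with the fewest 1's.

We ask how far this bound and this choice can be improved. Three forms of the method are defined below: the *basic method*, the method with *sharing* of auxiliary variables, and the *refinement*. The results are as follows.

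1. No choice of reducing vectors keeps the matrices smaller than doubly exponential in $n$ (Theorem 3.2). This also holds with sharing, and with the refinement in the natural column order (Theorem 7.1). For comparison, there are only $2^n$ vectors $y$.
2. On one fixed matrix with ten columns, a run of the basic method comes within 2 of the bound on iterations, for arbitrarily large integer costs. Its matrices are triply exponential in the length of the input (Theorem 4.1).
3. With real costs, the fewest-1's rule can run forever, with or without sharing (Theorem 5.1).
4. In the basic method, with zero-cost auxiliary variables omitted, one rule has a doubly exponential upper bound for integer costs, and another terminates for all positive real costs (Section 6).

We use the following conventions. A vector of 0's and 1's is identified with a set of columns, and a matrix with its set of rows. We write $T-j$ and $T+j$ for the removal and addition of a column. For disjoint sets $X,Y$, the product $X\times Y$ is the family of pairs $\{x,y\}$ with $x\in X$ and $y\in Y$. Iterations take place at times $0,1,2,\dots$, and $A^{(t)}$ is the matrix after $t$ iterations.

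## 2. Definitions and Elementary Results

A *cover* of a family $F$ is a set that meets every member of $F$. As in [1], $\operatorname{Cov}F$ is the family of covers, $\operatorname{Min}F$ is the family of minimal members, and $\operatorname{Cl}F$ is the family of supersets of members. Matrices have no zero row and satisfy $A=\operatorname{Min}A$.

We say that $F$ *generates* the covers of $A$ if $\operatorname{Cov}A=\operatorname{Cl}F$. The duality relation $\operatorname{Cov}\operatorname{Cov}A=\operatorname{Cl}A$ [1, Theorem 3.2] then gives

$$A=\operatorname{Min}\operatorname{Cov}F. \tag{2.1}$$

Conversely, any $F$ generates the covers of $\operatorname{Min}\operatorname{Cov}F$.

An iteration of the **basic method** [1, Section 6] chooses a row $\alpha$. Its *gain* is $w=\min_{j\in\alpha}c_j$. Every $j\in\alpha$ with $c_j>w$ receives a new column $j'$, its *copy*, of cost $c_j-w$. Old columns keep their costs. Let $\bar A_{(j)}$ consist of the rows that avoid $j$, together with the row $\{j'\}$ if the copy exists. The new matrix $A'$ consists of the minimal unions of one row from each $\bar A_{(j)}$, so that

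$$\operatorname{Cov}A'=\bigcup_{j\in\alpha}\operatorname{Cov}\bar A_{(j)}. \tag{2.2}$$

The method stops when no rows remain.

If several columns of $\alpha$ are cheapest, the construction in [1] makes copies of cost zero, which we omit. This does not affect our lower bounds, where the cheapest column is always unique.

**Sharing** is the economy, also proposed in [1], of identifying copies of equal cost made in the same iteration. It has no effect when the costs in $\alpha$ are distinct. The refinement is deferred to Section 7. No other simplifications, such as deletion of dominated columns, are applied.

It is easier to follow the covers than the rows. Define

$$F^\alpha=F\cup\{T-j+j' : T\in F,\ j\in T\cap\alpha\}, \tag{2.3}$$

where $j'$ is left out if $j$ is cheapest in $\alpha$. This makes sense for any nonempty set $\alpha$ of columns. Note that $\operatorname{Cl}(F^\alpha)$ depends only on $\operatorname{Cl}F$: if $T\supseteq T_0$, then $T-j+j'$ contains $T_0$ when $j\notin T_0$, and contains $T_0-j+j'$ otherwise.

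**Theorem 2.1.** If $F$ generates the covers of $A$, then $F^\alpha$ generates the covers of $A'$.

PROOF: A set $Y$ covers the rows avoiding $j$ if and only if $Y+j$ covers $A$. By (2.2), the sets $T-j+j'$ with $T\in F$ and $j\in\alpha$ generate the covers of $A'$. Taking $j$ cheapest shows that each $T$ is still a cover. The sets with $j\notin T$ contain $T$, and so can be dropped once $F$ is included. Q.E.D.

Every member of $F$ meets $\alpha$. Hence the optimal cost falls by exactly the gain.

Each column descends, by repeated copying, from a column of the given problem, its *origin*. Its *label* is the set of times at which these copies were made. Origin $v$ and label $S$ determine the column, and its cost is

$$c_v-\sum_{s\in S}w_s, \tag{2.4}$$

where $w_s$ is the gain at time $s$. After $t$ iterations there are at most $2^t$ columns of each origin. Therefore

$$|A^{(t)}|\le 2^{n2^t}. \tag{2.5}$$

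Finally, (2.3) shows that a minimal cover contains at most one column of each origin.

## 3. Size of the Matrices: Every Choice of Reducing Vectors

Let $n=k+3\ge4$. The problem $\Pi_n$ has columns $u_1,\dots,u_k,x_1,x_2,x_3$ and the $3k$ rows

$$\{u_i,x_a,x_b\}\qquad(1\le i\le k,\ 1\le a<b\le3).$$

The cost of $u_i$ is $2^{i-1}$, and that of $x_a$ is $(a+1)2^k$. The minimal covers are $U_0=\{u_1,\dots,u_k\}$ and the three edges of the triangle $G_0$ on $x_1,x_2,x_3$.

Call $G_0,G_1,\dots$ a *triangle sequence* if each $G_{s+1}$ arises as follows. A vertex cover $\beta_s$ of $G_s$ is chosen. For each $x\in\beta_s$, a copy $x'$ is added and joined to the neighbors of $x$ in $G_s$. By induction,

$$\text{adjacent vertices have different origins and disjoint labels.} \tag{3.1}$$

After any $t<k$ iterations on $\Pi_n$, the minimal covers are a set $U_t\subseteq U_0$ of size $k-t$ and the edges of the graph $G_t$ of a triangle sequence. Indeed, if this holds at time $t$, then by (2.1) the rows are the sets $\beta+u$, where $u\in U_t$ and $\beta$ is a minimal vertex cover of $G_t$. The earlier gains are distinct powers of 2 with sum less than $2^k$. By (2.4), the vertices have distinct costs, all greater than $2^k$. Thus $u$ is cheapest, sharing has no effect, and Theorem 2.1 gives the assertion at the next time.

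As an example, suppose that no reducing vector contains $x_3$. Then $x_1$ and $x_2$ have descendants with every label, and two of different origins are adjacent exactly when their labels are disjoint. Apart from $\{x_3\}$, the maximal independent sets correspond to the dual pairs $(B,\operatorname{Cov}B)$, where $B=\operatorname{Cl}B$ is a family of labels. The number of these is the $t$-th Dedekind number. For $n=12$, eight iterations turn 27 rows into more than $5\cdot10^{22}$ [2].

Other choices slow the growth. To show that none can stop it, we follow a random triangle.

Consider graphs $G_0\subseteq\dots\subseteq G_t$ satisfying (3.1). A *walk* is a Markov chain $\Delta_0,\dots,\Delta_t$, where $\Delta_s$ is a triangle of $G_s$. At time $s$ the triangle either stays fixed or has one vertex replaced by the copy made at that time. In the latter case, we say that the origin of this vertex *moves*. Every nonzero transition probability must be at least $1/2$.

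Let $t=LW$, and divide the times into $W$ *windows* of $L$ consecutive times. A pair $(s,i)$ is *blocked* if origin $i$ has probability zero of moving at time $s$, given the triangle at the start of the window containing $s$. If the pair is not blocked, this probability is at least $2^{-L}$.

**Lemma 3.1.** Suppose that at most $b$ pairs are ever blocked in one window, where $2b<3L$. Put $h=(1-\frac{2b}{3L})W$. Then $G_t$ has at least $2^m$ minimal vertex covers, where

$$m=\frac{(1-4^{-L})^{-h}}{18(t+1)^2}.$$

PROOF:

(a) For an outcome $\omega$ of the walk, let $B_i(\omega)$ count the blocked pairs $(s,i)$. Choose origins $i<j$ with $B_i(\omega)+B_j(\omega)\le 2bW/3$, and classify $\omega$ by $(i,j,B_i(\omega))$. Some class $\Omega$ has probability at least $1/(3(t+1))$. Fix this class and its $i,j$.

For an ordered pair $(\omega,\omega')$, call a window *open* if it contains a time $s$ with $(s,i)$ unblocked in $\omega$ and $(s,j)$ unblocked in $\omega'$. If both outcomes lie in $\Omega$, then

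$$B_i(\omega)+B_j(\omega')=B_i(\omega')+B_j(\omega')\le 2bW/3.$$

There are then at least $LW-2bW/3$ such times, and so at least $h$ open windows.

(b) Say that $\omega$ *meets* $\omega'$ if, at some one time, $i$ moves in $\omega$ and $j$ moves in $\omega'$. No outcome meets itself.

Run two independent walks. Whether a window is open is determined at its start. In an open window, a meeting occurs with conditional probability at least $4^{-L}$. The probability of at least $h$ open windows and no meeting is therefore at most $(1-4^{-L})^h$.

Now condition on both walks lying in $\Omega$. They remain independent, and each meets the other with probability at least

$$1-2\cdot9(t+1)^2(1-4^{-L})^h=1-1/m.$$

(c) The theorem of Motzkin and Straus [3] states that, in a graph of clique number $\kappa$, two independent identically distributed vertices are adjacent with probability at most $1-1/\kappa$. Hence $\Omega$ contains at least $m$ outcomes, each of which meets all the others.

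For each of them, let $p_\omega,q_\omega$ be the vertices of origins $i,j$ in its final triangle. These two are adjacent. For $\omega\ne\omega'$, the labels of $p_\omega$ and $q_{\omega'}$ intersect. By (3.1), the edges $p_\omega q_\omega$ form an induced matching.

Choose one end of each edge and extend the choice to a maximal independent set. Different choices give different sets, and their complements are minimal vertex covers. Q.E.D.

In a triangle sequence, every triangle of $G_s$ has at least two vertices in $\beta_s$. Fix two, and replace one of them at random by its copy. This is a walk with $L=b=1$. Thus, in every triangle sequence,

$$G_t\text{ has at least }2^{\mu(t)}\text{ minimal vertex covers,}\qquad \mu(t)=\frac{(4/3)^{t/3}}{18(t+1)^2}. \tag{3.2}$$

Taking $t=k-1$ proves the following.

**Theorem 3.2.** On $\Pi_n$, every run of the basic method, with or without sharing, has

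$$|A^{(n-4)}|\ge 2^{\mu(n-4)}=2^{2^{\Omega(n)}}.$$

## 4. Number of Iterations: Integer Costs

In $\Pi_n$ each cheap column supplies a gain only once. We now give a configuration in which the same columns supply gains repeatedly.

A *source* is built on disjoint sets $X,Y,E,Q,Z$, of which only $Z$ may be empty, and three further columns $l,h,d$. It consists of the singletons from $Z$ and the pairs in

$$X\times\{l,h\},\qquad E\times\{h\},\qquad Y\times\{d\},\qquad Q\times\{l,h,d\}.$$

The smallest source has seven columns.

The *active set* of a source is $X\cup Q\cup\{h,d\}\cup Z$. It is a minimal cover of the source: the pairs containing $l$ require $X\cup Q$, those meeting $E$ require $h$, and those meeting $Y$ require $d$.

Suppose that $\alpha$ meets the columns of a source in its active set, and that the unique cheapest column of $\alpha$ lies in $X$. Under (2.3), both $\{l\}$ and $\{h\}$ become members, so every pair containing $l$ or $h$ can be dropped. Writing a prime for a set of copies, the remaining pairs are

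$$Y\times\{d',d\},\qquad Q'\times\{d\},\qquad (X\cup E)\times\{h'\},\qquad Q\times\{d',d,h'\}.$$

The result is again a source, under the substitution

$$(X,Y,E,Q,l,h,d,Z)\leftarrow(Y,\ X\cup E,\ Q',\ Q,\ d',\ d,\ h',\ Z\cup Z'\cup\{l,h\}). \tag{4.1}$$

**Theorem 4.1.** There is a fixed matrix with ten columns and the following property. For every integer $N\ge2$ there are costs in $\{1,N\}$, with optimal cost $N+1$, for which some run of the basic method makes at least $N-1$ iterations and has

$$|A^{(N-1)}|\ge2^{\mu(N-1)}.$$

PROOF: Let the minimal covers be the members of a smallest source and the edges of a disjoint triangle. Give cost 1 to the columns in $X$ and $Y$, and cost $N$ to the other eight.

At each time, choose the union of the active set and a minimal vertex cover of the graph grown from the triangle. This is a row by (2.1). It contains exactly one of the two columns of cost 1, since (4.1) interchanges their roles. At times $t\le N-2$, all its other columns cost at least $N-t\ge2$. So (4.1) applies $N-1$ times, and the graphs form a triangle sequence. Apply (3.2). Q.E.D.

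By (2.5), the largest size attainable on these problems is $2^{2^{\Theta(N)}}$. The input has length $O(\log N)$.

## 5. Number of Iterations: Real Costs

Two disjoint smallest sources already permit an infinite run. Give the columns in $X$ and $Y$ cost 1 in the first source, and an irrational cost $\theta\in(0,1)$ in the second. Give all other columns cost 3.

At each time, the least costs in $X$ and $Y$ have a common value $p$ in one source and $q<p$ in the other. Choose the active set in the cheaper source, together with the minimal cover $X\cup Y\cup E\cup Q\cup Z$ of the dearer one. Each of these last five sets is simply joined by its copies, so $(p,q)$ becomes $(p-q,q)$. The gains total less than 2, and the expensive columns never interfere. The method carries out Euclid's algorithm on $(1,\theta)$.

This run depends on freely chosen rows. The next theorem removes that freedom.

**Theorem 5.1.** There is a fixed matrix such that, for every $R\ge6$, some positive real costs have the following properties under the fewest-1's rule, in the basic method with or without sharing.

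1. At every time there is exactly one row with the fewest 1's, and its columns have distinct costs.
2. The method never terminates.
3. The gains total less than 3, while the optimal cost is at least $R$.

We first construct a periodic system in which the family to be covered changes with time. We then add columns that make the fewest-1's rule carry out these changes itself.

### The periodic system

Let $P=156=12\cdot13$, and let $\lambda\in(0,1)$ satisfy

$$\lambda+\lambda^2+\lambda^P=1.$$

Then $\lambda<0.62$, so $\sum_{s\ge0}\lambda^s<3$. Write $\lambda(S)=\sum_{s\in S}\lambda^s$.

For each residue $i$ modulo $P$, we maintain disjoint sets $X_i,C_i,D_i,\bar C_i,\bar D_i$ of *working columns*, and a subset $H_i\subseteq D_i$. Initially the barred sets are empty, and

$$|X_i|=1,\qquad |H_i|=5,\qquad |C_i|=25.$$

Initially also $|D_0|=|D_1|=10$, and $D_i=H_i$ for all other $i$. Put $C_i^*=C_i\cup\bar C_i$ and $D_i^*=D_i\cup\bar D_i$.

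The family $F_i$ consists of the pairs in

$$X_{i-2}\times C_i,\qquad C_i\times H_i,\qquad D_i\times X_i,\qquad D_{i-1}\times X_{i-1}, \tag{5.1}$$

and the singletons from

$$Z_i=\bar C_i\cup\bar D_i\cup\bar D_{i-1}\cup C^*_{i+2}\cup C^*_{i+4}\cup C^*_{i+6}\cup D^*_{i+2}\cup D^*_{i+5}\cup D^*_{i+7}. \tag{5.2}$$

Let $E_i=\{s\ge0: s\equiv i+1\text{ or }i+2 \pmod P\}$. The initial column of $X_i$ costs $\lambda(E_i)$. All other initial columns, including those to be added later, have costs that are distinct positive integer multiples of $R$.

At time $t$, put

$$\beta_t=X_{t-2}\cup X_{t-1}\cup X_t\cup H_t\cup Z_t,$$

and replace every $F_i$ by $\operatorname{Min}(F_i^{\beta_t})$.

**Lemma 5.2.** At every time $t$ the following hold.

(a) The costs in $\beta_t$ are distinct. The least is $\lambda^t$, and it belongs to a column of $X_t$.

(b) The new families again have the form (5.1), (5.2), after the following changes:

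- Each of $X_{t-2}$, $X_{t-1}$, $C_{t+4}$, $C_{t+6}$, $D_{t+5}=H_{t+5}$ and $D_{t+7}=H_{t+7}$ is joined by its copies.
- $D_{t+2}$ is joined by its copies, but $H_{t+2}$ is unchanged.
- $C_{t+2}$ is moved into $\bar C_{t+2}$ and replaced by its copies.
- $D_t$ is moved into $\bar D_t$, and both $D_t$ and $H_t$ are replaced by the copies of $H_t$.
- A copy of a barred column joins the same barred set.

In particular, at time $t$ we have $|D_i|=2|H_i|$ for $i\equiv t,t+1$, and $D_i=H_i$ otherwise.

(c) The set $\beta_t$ is the unique cover of $F_t$ with the fewest columns.

PROOF: We use induction on $t$.

(a) The set $X_i$ has one column for each label $S\subseteq E_i\cap[0,t)$, and that column costs $\lambda(E_i\setminus S)$. For every $s\ge0$,

$$\lambda(E_i\cap(s,\infty))\le\lambda^s,\quad\text{with equality if }s\equiv i. \tag{5.3}$$

The equality is the equation defining $\lambda$. For $s\equiv i+1$, the left side is $\lambda^{s+1}+\lambda^{s-1+P}<\lambda^s$. In the remaining cases it is $\lambda^u$, where $u$ is the next time congruent to $i$.

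Thus the least cost in $X_t$ is $\lambda^t$. Costs in $X_{t-1}$ and $X_{t-2}$ are greater, because their sets $E_i\setminus S$ contain $t$ and are infinite.

Different columns of the sets $X_i$ have different sets $E_i\setminus S$. Let $s$ be the first time at which two such sets differ. The one containing $s$ contributes more than $\lambda^s$ from $s$ onward. By (5.3), the other contributes at most $\lambda^s$. So these costs are distinct, and all are less than 3.

Every other column of $\beta_t$ costs more than 3, and two of different origins have different costs. The set $\beta_s$ can meet

$$\begin{aligned} C_i^*&\quad\text{only if }s-i\equiv-6,-4,-2,0,\\ D_i^*&\quad\text{only if }s-i\equiv-7,-5,-2,0,1.\end{aligned} \tag{5.4}$$

In either schedule, each term $\lambda^s$ exceeds the sum of all later terms. If $s+1$ is absent, this follows from $\lambda^2/(1-\lambda)<1$. Otherwise $s+2$ and $s+3$ are absent, and the later terms total less than $\lambda^{s+1}+\lambda^{s+2}<\lambda^s$. Hence different labels of one origin give different costs.

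(b) Under (2.3), the copy of a singleton is a singleton. Deleting the cheapest column from the pairs containing it produces the singletons from $D_t$ in $F_t$ and $F_{t+1}$, and those from $C_{t+2}$ in $F_{t+2}$. This agrees with (5.2).

Four products involve these new singletons. Once the pairs containing them are dropped, what remains of each is as follows.

| Product | Surviving pairs |
|---|---|
| $D_t\times X_t$ | $H_t'\times X_t$ |
| $C_t\times H_t$ | $C_t\times H_t'$ |
| $X_t\times C_{t+2}$ | $X_t\times C_{t+2}'$ |
| $C_{t+2}\times H_{t+2}$ | $C_{t+2}'\times H_{t+2}$ |

Copies made from $X_t$ occur in no minimal member, and play no further part. In every other product, at most one side meets $\beta_t$. That side lies wholly in $\beta_t$ and is joined by its copies. These are the stated changes.

(c) Let $k=\lfloor t/P\rfloor$. Each of $|X_i|,|H_i|,|C_i|$ doubles exactly twice per period, and is otherwise unchanged. So, for all indices,

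$$|X_i|\le4\cdot4^k,\qquad 5\cdot4^k\le|H_i|\le20\cdot4^k,\qquad |C_i|\ge25\cdot4^k.$$

A cover of a product contains one of its two sides entirely. A cover of $F_t$ therefore contains $Z_t$ and meets three requirements on disjoint sets of columns:

- It contains $X_t$ or $D_t\setminus H_t$.
- It contains $X_{t-1}$ or $D_{t-1}$.
- It contains $X_{t-2}\cup H_t$ or $C_t$.

In each case the first alternative is strictly smaller. The first alternatives and $Z_t$ make up $\beta_t$, which is a cover. Q.E.D.

### The clocks

PROOF OF THEOREM 5.1: Let $N$ be the initial number of working columns, and put $M=33N$. Add disjoint *clock sets* $K_0,\dots,K_{11}$ and $L_0,\dots,L_{12}$ of new columns, with

$$|K_x|=M(12+x),\qquad |L_y|=M(13+y).$$

Subscripts of $K$ are read modulo 12, and those of $L$ modulo 13. A copy of a clock column joins the same clock set. An *$i$-gate* consists of one column from each clock set other than $K_i$ and $L_i$.

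Let $\Phi$ consist of:

- all selections of one column from each $K_x$;
- all selections of one column from each $L_y$;
- all sets $T\cup G$, where $T\in F_i$ and $G$ is an $i$-gate, for some $i$.

The matrix is $\operatorname{Min}\operatorname{Cov}\Phi$. We show by induction that the unique row with the fewest 1's at time $t$ is

$$\alpha_t=K_t\cup L_t\cup\beta_t.$$

Suppose that $\alpha_s$ was used at each time $s<t$. A clock set is copied only at times in one residue class modulo 12 or 13. The argument of Lemma 5.2(a) therefore shows that, for $s\le t$, the costs in $\alpha_s$ are distinct and its cheapest column is that of $\beta_s$.

Let $\Phi_t$ result from $\Phi$ by the $t$ applications of (2.3). Its members are obtained by starting with a member of $\Phi$ and, at each time $s$, changing at most one column that lies in $\alpha_s$. By (2.1), we must show that $\alpha_t$ is the unique smallest cover of $\Phi_t$.

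(a) *The set $\alpha_t$ is a cover.* Members of the first two kinds meet $K_t$ or $L_t$. A member of the third kind has the form $T\cup G$, where $G$ is a current $i$-gate and $T$ contains a member of the current $F_i$. If $i\equiv t\pmod P$, then $T$ meets $\beta_t$. Otherwise $i$ differs from $t$ modulo 12 or 13, and $G$ meets $K_t\cup L_t$.

(b) *Every cover $\gamma$ with $|\gamma|\le|\alpha_t|$ contains $K_t\cup L_t$.* Put $k=\lfloor t/P\rfloor$. The descendants of a working origin are copied at no more than five times per period. Hence

$$|\beta_t|\le N\,32^{k+1}<M\,32^k. \tag{5.5}$$

Only one $K_x$ is copied at each time, so $\Phi_t$ contains every selection from the current sets $K_x$. Therefore $\gamma$ contains some $K_x$ entirely, and likewise some $L_y$.

Write $t=12m+r$ with $0\le r<12$. Then $|K_x|=M(12+x)2^m$ for $x\ge r$, and $|K_x|=M(12+x)2^{m+1}$ for $x<r$. Every other $K_x$ thus exceeds $K_t$ in size by at least $M2^m\ge M32^k$. The same calculation applies to the sets $L_y$. By (5.5), $\gamma$ contains $K_t\cup L_t$, and the remainder $\gamma_0=\gamma\setminus(K_t\cup L_t)$ has at most $|\beta_t|$ columns.

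(c) *The remainder $\gamma_0$ covers $F_t$.* Let $T$ belong to the current $F_t$. Fix a sequence of changes that produces it from an initial member of that family. The set $X_i$ meets $\beta_s$ only for $s-i\equiv0,1,2$. Together with (5.1) and (5.4), this shows that all these changes occur within ten consecutive residues modulo $P$. Reserve those residues.

Allot each unreserved time $s$ to $K_s$ if $(s\bmod12)+(s\bmod13)$ is even, and to $L_s$ otherwise. By the Chinese remainder theorem, the parity rule gives each clock set at least six times per period. At most one of these is reserved. Each clock set consequently has at least $M32^k$ columns whose labels use only its allotted times.

The changes producing such columns in different clock sets occur at different times, and also at different times from those producing $T$. So $T\cup G\in\Phi_t$ for every $t$-gate $G$ formed from these columns. There are at least $M32^k$ pairwise disjoint gates of this kind, all avoiding $K_t\cup L_t$. By (5.5), $\gamma$ misses one of them. It follows that $\gamma_0$ meets $T$.

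Lemma 5.2(c) now gives $\gamma_0=\beta_t$, which completes the induction.

There is a row at every time, and the gains are $1,\lambda,\lambda^2,\dots$, with sum less than 3. Every member of $\Phi$ contains a clock column, so the optimal cost is at least $R$. Q.E.D.

Any finite part of this run depends on finitely many strict homogeneous linear inequalities in the costs. It is therefore reproduced by suitable integer costs. Even for integer costs, then, the number of iterations under the fewest-1's rule has no bound in terms of the matrix alone.

## 6. Two Other Rules of Choice

This section concerns the basic method as defined in Section 2, with copies of zero cost omitted.

**Theorem 6.1.** Suppose that the costs are integers and the optimal cost is $v\ge1$. If a row of greatest gain is always chosen, there are at most $1+n\ln v$ iterations, and no matrix has more than $2^{2nv^n}$ rows.

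PROOF: Let $v_t$ be the optimal cost at time $t$. A minimal cover has at most $n$ columns, so it contains a column of cost at least $v_t/n$. By (2.1), some row consists entirely of such columns. Hence $v_{t+1}\le(1-1/n)v_t$. The integer $v_t$ is zero once $t>n\ln v$, and then no rows remain. The bound on size follows from (2.5). Q.E.D.

Thus a good choice avoids the third exponential of Theorem 4.1. By Theorem 3.2, no choice avoids the second.

For real costs, let $V_i$ be the current set of columns of origin $i$, and suppose that rows remain. Define, for $i=1,\dots,n$,

$$I_i=\{x\in V_i : I_1\cup\dots\cup I_{i-1}\cup\{x\}\text{ is not a cover}\}.$$

A minimal cover has at most one column in $V_i$. By induction on $i$, the union $I$ of these sets is not a cover. The addition of any other column makes it one. By (2.1), the complement of $I$ is a row. The *least-index rule* chooses this row.

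**Theorem 6.2.** For all positive real costs, the least-index rule terminates. The number of iterations is bounded by a function of $n$ alone.

PROOF: If $r$ is cheapest in the chosen row, then $I+r$ is a cover, so $I$ is a cover after the iteration. If rows still remain, some set $I_i$ must therefore change. Take the first such $i$.

For $x\in V_i\setminus I_i$, the set $I_1\cup\dots\cup I_{i-1}\cup\{x\}$ remains a cover. By Theorem 2.1, so is the set obtained by replacing $x$ with its copy. All new columns of origin $i$ are copies of such $x$. Hence the new $I_i$ is a proper subset of the old.

The vector $(|I_1|,\dots,|I_n|)$ thus decreases lexicographically, which proves termination. Its entries at time $t$ are at most $2^t$. The decreasing sequences satisfying this bound form a finitely branching tree with no infinite path. By König's lemma, the tree is finite. Q.E.D.

## 7. The Refinement

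Lawler's refinement [1, Section 7] makes the alternatives in an iteration mutually exclusive. In forming $\bar A_{(j)}$, the columns of $\alpha$ that precede $j$ are deleted from every row. He describes it for equal costs. We apply it unchanged to the construction of Section 2, with the *natural order*: the given columns keep their order, and new columns are appended on the right.

**Theorem 7.1.** With the refinement in the natural order, every run on $\Pi_n$, with or without sharing, produces a matrix with $2^{2^{\Omega(n)}}$ rows.

PROOF:

(a) As in Theorem 2.1, the new covers are generated by the sets $T-j+j'$ with $j\in\alpha$, but now $T$ must avoid the columns of $\alpha$ preceding $j$.

In a row $\beta+u$, the column $u$ comes first. Taking $j=u$ gives $U_t-u$ and all the old edges. Taking $j\in\beta$ gives supersets of old edges, and the edges $\{j',y\}$, where $y$ is a neighbor of $j$ that is not an earlier member of $\beta$. The description of rows and costs in Section 3 therefore holds with this rule for forming $G_{t+1}$. Property (3.1) is preserved.

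(b) Define a walk as follows. With probability $1/2$, the triangle stays fixed. Otherwise its earliest vertex in $\beta_s$ is replaced by its copy, which gives a triangle by (a).

At least two vertices of the triangle lie in $\beta_s$, so the replaced vertex is never its last vertex. After a replacement, the copy is the last vertex.

(c) Fix the triangle at the start of a window. Let $R_s$ be the nonempty set of origins that can move at time $s$. Suppose that $i$ is the origin of the initial last vertex, or that $i\in R_{s'}$ for an earlier time $s'$ of the window. The walk may stay fixed, so with positive probability its last vertex at time $s$ has origin $i$. By (b), $R_s\ne\{i\}$.

Consequently $|R_s|=1$ at no more than two times in the window, and at most $L+2$ pairs are blocked. Apply Lemma 3.1 with $L=7$, $b=9$ and $W=\lfloor(n-4)/7\rfloor$. Q.E.D.

We make no claim for a refinement that may reorder the columns at every iteration. Whether Theorems 4.1 and 5.1 have counterparts under the refinement is also left open.

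## 8. Comparison with Other Work

Lawler's method extends Gimpel's reduction for rows with two 1's [4]. We know of no published lower bound for the method with unequal costs, and of no earlier example of its nontermination. There are three natural comparisons.

*Enumeration.* Section 4 of [1] gives a different procedure, now usually called Berge multiplication, for listing all minimal covers. Takata [5] proved that it can require intermediate size $N^{\Omega(\log\log N)}$ in every row order, where $N$ is the combined size of input and output. Elbassioni [6] showed that this bound is tight on Takata's examples. Theorem 3.2 likewise holds for every choice. Its size, however, is impossible for enumeration, or for the equal-cost method, since both store only subsets of the original columns.

*Core-guided methods.* The equal-cost iteration resembles the later method of Fu and Malik [7] for maximum satisfiability, in which one member of an unsatisfiable core may be relaxed without charge. They record the alternatives with additional variables. Lawler multiplies the alternatives out, and the bounds on size above concern that explicit representation.

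*Augmenting paths.* Ford and Fulkerson [8] showed that their flow method can run forever on irrational data and converge to the wrong value. The use of a geometric sequence satisfying a linear recurrence is borrowed from their example. Backman and Huynh [9] obtained nontermination for flows by simulating Euclid's algorithm, as we do at the start of Section 5. Edmonds and Karp [10] proved that choosing shortest paths restores finiteness; Theorem 5.1 shows that choosing shortest rows does not. The proof of Theorem 6.1 follows their analysis of greatest augmentations, and the rule of Theorem 6.2 is in the spirit of Bland's [11].
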